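# The Tail of the TCP NewReno Window under Random Packet Drops

Claude

*Autonomous unpublished manuscript*

**Abstract.** *This report asks how often the window of a long TCP NewReno connection becomes very large. We answer at packet level under five assumptions. (i) Packets are dropped independently with a fixed probability $p$. (ii) The round trip time is constant and there is no queuing. (iii) Every packet is acknowledged. (iv) The base retransmission timeout is fixed and exceeds the round trip time, and only a bounded number of partial acknowledgements restart the timer. (v) On a loss, the slow start threshold is set to half the amount outstanding, and bursts are not limited. We find the logarithmic asymptotics, as $w\to\infty$, of the fraction of time the window is at least $w$ outside fast recovery. (a) If the timer limits a recovery to two round trips, the tail is Gaussian, as in the classical models. (b) Otherwise losses can multiply the window, and the tail is only exponential for $w$ below a fixed fraction, less than one half, of the receiver window. We give the exact rate. (c) Above half the receiver window, Gaussian decay returns. (d) A simple cap on the threshold restores the Gaussian tail for all these timer settings.*

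***Contents.*** 1. Introduction. 2. Related work. 3. Definitions. 4. Tail laws. 5. Derivation of the laws. 6. Comparison with the earlier model. 7. Conclusion.

## 1. Introduction

Zaragoza [1] calculates the distribution of the NewReno sender window as a step towards the send rate. The calculated distribution does not depend on timing. At drop rates of 5% and 10%, his simulations depart from it in the tail, the more so for larger receiver windows, and he leaves the difference unexplained.

We therefore ask: **what is the tail of the window distribution of packet-level NewReno, and does it depend on the retransmission timer?**

The question turns on the slow start threshold. The TCP of [1] sets it to half the amount *outstanding*. That amount includes packets which the receiver already holds out of order, so it keeps growing during a fast recovery. If a second loss event follows, "halving" can leave the threshold far above the original window.

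We work under assumptions (i)–(v) of the abstract, made precise in section 3. Let $K$ be the longest duration of a recovery that the timer allows, in round trips and rounded up. Our contributions, all on the logarithmic scale and for fixed $p$, are as follows.

(i) For $K=2$, a loss can never set a new record for the window, and the tail is Gaussian (Theorem 1).

(ii) For $K\ge3$ and a receiver window of at least $(2+\delta)w$, with $\delta>0$ fixed, the tail at $w$ is exponential. Its rate is the smaller of two explicit numbers. One corresponds to lost retransmissions and the other to pairs of successful recoveries (Theorem 2).

(iii) For $K\ge 3$, we determine the Gaussian decay between half the receiver window and the receiver window (Theorem 3).

(iv) Capping the amount outstanding by the last window held outside recovery gives the Gaussian tail for every $K$ (Theorem 1).

Section 2 reviews earlier work and section 3 defines the model. The results are stated in section 4, proved in section 5, and set against the observations of [1] in section 6.

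We keep the abbreviations of [1] and add a few symbols.

> DA: duplicate acknowledgement (ack). TD: fast retransmit on a third DA. FR: successful end of a fast recovery. TO: timeout. CA: congestion avoidance.
>
> $W$: sender window. $W_R$: receiver window. $S$: slow start threshold. $\theta$: amount outstanding.
>
> $q=1-p$, with $0<p<1$. $\ell=-\ln q$. $\rho=RTO/RTT>1$.
>
> $C$, $c$: positive constants that may change from line to line. They never depend on $W_R$ or on the state of the connection.

## 2. Related work

Ott, Kemperman and Mathis [4] obtained the stationary window of idealized congestion avoidance. Dumas, Guillemin and Robert [5] and Guillemin, Robert and Zwart [6] proved the underlying scaling limits and treated a maximum window and correlated losses. In these models every loss reduces the window, and the limiting law has a Gaussian tail. See Chafaï, Malrieu and Paroux [7, section 3], which also covers random reduction factors.

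Fekete [8] adds fast recovery to the calculation of the distribution. He attributes the remaining disagreement with simulations at higher drop rates mainly to slow start and to the fluid approximation. Padhye *et al.* [9] and Parvez *et al.* [10] model timeouts and the NewReno timer variants, but their object is the mean send rate.

The closest work is [1]. Its equation (3) counts the new packets sent on DAs, and its section 5.6 notes that this sending goes on until the timer fires. Its recursion for the window distribution does not feed these packets back into $S$. Implementers have also discussed which quantity should be halved, in particular for a timeout during recovery [11]. Thus the growth of the amount outstanding is known. We know of no earlier determination of its effect on the tail, and of no exact tail rate for a model that includes fast recovery, timeouts and slow start.

RFC 5681 [2] gives half the amount outstanding as an upper limit for $S$, and its section 4.3 asks that two successive congestion indications lower $S$ twice. Our exponential law concerns senders which, like that of [1], simply apply the formula.

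The proofs use two standard methods, a Foster–Lyapunov drift condition [12] and Cramér's change of measure.

## 3. Definitions

### 3.1 Network setting

The unit of time is the RTT, and transmission times are zero. A packet sent at time $t$ is *in flight* until time $t+1$, when it is *resolved*. It is then dropped with probability $p$, independently of everything else, or else delivered and its ack processed.

Packets are resolved in the order in which they were sent. A timer that expires at the same instant is handled first. The receiver stores out-of-order packets and always requests the smallest number it lacks.

### 3.2 TCP rules

The sender always has data. Let $una$ be the first unacknowledged number, $nxt$ the next number to send, and $\theta=nxt-una$. After every event, $W$ is truncated at $W_R\in\{4,5,\dots,\infty\}$, and the sender transmits $nxt,nxt+1,\dots$ as long as $\theta<W$. The *standard rule* for the threshold is

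$$S=\max(\lfloor\theta/2\rfloor,2). \tag{1}$$

1. **Advancing ack outside recovery.** Update $una$ and set $nxt=\max(nxt,una)$. If $W\le S$, increase $W$ by one (slow start). Otherwise increase $W$ by one after $W$ advancing acks at its current value (CA). This count starts afresh after a TD or TO. Restart the timer with value $\rho$.
2. **TD.** A third consecutive DA outside recovery starts a recovery, provided $una>top+1$, where $top$ is set in rule 5. Apply (1), set $rec=nxt-1$, retransmit $una$, set $W=S+3$, and restart the timer. Other DAs outside recovery have no effect.
3. **During recovery.** A DA increases $W$ by one. A *partial ack* advances $una$ by some $k$ and leaves $una\le rec$. The sender then retransmits $una$ and sets $W=\max(W-k,0)+1$. Only the first $J$ partial acks of a recovery restart the timer.
4. **FR.** An ack that makes $una>rec$ ends the recovery, sets $W=S+1$, and restarts the timer.
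5. **TO.** If this is the first timeout for packet $una$, apply (1). Let $top$ be the highest number sent so far. End any recovery, set $nxt=una$ and $W=1$, and restart the timer with its value doubled, up to $64\rho$.

The integer $J\ge0$ is fixed. It is $0$ in [1] and $1$ in RFC 6582 [3]. We put

$$K=\lceil\rho\rceil+J\ge2 .$$

The *capped rule* replaces $\theta$ in (1) by $\min(\theta,\hat W)$, where $\hat W$ is the last value of the window outside recovery.

NOTE: These rules follow [1], with two small differences. We keep the test on $top$ after repeated timeouts, as [3] does, and we let a TD at $\theta=4$ release a new packet.

The object of this report is

$$\bar P(w)=\text{long-run fraction of time spent outside recovery with }W\ge w .$$

The inflated windows used during recovery are not counted.

### 3.3 Recoveries, runs and cycles

A *loss event* is a TD or a TO. A *run* is the period from a TO or an FR to the next loss event. The three lemmas below use only $2\le S\le\max(\theta/2,2)$ at each update of $S$, so they hold for both rules.

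**Lemma 1.** *Suppose the sender is outside recovery and $una>top+1$. Then $nxt-1$ is the highest number sent, each outstanding packet has been sent exactly once, and the packets in flight are the last $f$ outstanding packets, for some $f$. At a TD, packet $una$ has been dropped and $\theta\ge4$.*

*Proof.* We use induction over loss events. Suppose the last one was a TO. Numbers above $top$ have been sent once and in order, after all transmissions of smaller numbers. Since $top+1$ has been delivered, all those earlier transmissions are resolved.

Suppose the last one was a TD. Its retransmission is the only remaining copy of $una$, and is resolved after all the first transmissions up to $rec$. Each partial ack therefore points to a dropped packet, whose retransmission is again the only copy. So the advancing acks of a recovery come from its successive retransmissions, and at FR no number up to $rec$ is in flight. Higher numbers have been sent once and in order.

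This proves the first assertion. It shows that the three DAs causing a TD come from packets sent after the only copy of $una$, which gives the second. ∎

Consider a TD at time $t$, with $\theta$ packets outstanding and $f$ of them in flight. Let $X$ of these $f$ be delivered. Let $d$ be the number of the $\theta$ packets whose first transmission is dropped, and $N$ the number of new packets sent in the recovery. Since $3+X\le\theta-d$,

$$b:=(S+3+X-\theta)^+\ \le\ \min\{(S-d)^+,\ (X+3-\theta/2)^+\}. \tag{2}$$

We have $W\le\theta$ after every event, so the TD and each ack in the recovery release at most one new packet. If the DA of a new packet releases another, we place the two in the same *line*. A line has at most one packet in flight, and ends when a packet of it is dropped. Define

$$G(z)=p\sum_{k=1}^{K-1}q^{k-1}z^k+q^{K-1}z^K,\qquad H(z)=\frac{p+qG(z)}{\sqrt{G(z)}} . \tag{3}$$

Thus $G$ is the generating function of a geometric variable $L\ge1$ truncated at $K$.

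**Lemma 2.** *(a) At most $b$ lines are started by the TD and the $f$ old packets. At most $K-1$ others are started by partial acks.*

*(b) $N\le K^2+L_1+\dots+L_b$, where the $L_i$ are independent copies of $L$, independent of $X$. Hence $\mathbb E z^N\le C(1+H(z)^\theta)$ for fixed $z>1$.*

*(c) If the recovery ends in FR, then $d\le K-1$ and every line has at most $d$ packets.*

*Proof.* The old packets are resolved first, and they raise $W$ to at most $S+3+X$. The $i$-th advancing ack arrives at time $t+i$, and the timer expires by time $t+J+\rho\le t+K$. This gives (a) and the bound on $d$. It also shows that a line has at most $K$ packets.

Attaching independent coins to each line in advance gives the first part of (b). For the second, $X$ is binomial with parameters $f\le\theta$ and $q$, so (2) gives

$$\mathbb E G^b\le 1+G^{3-\theta/2}(p+qG)^\theta .$$

Finally, by induction on $i$, the $i$-th packet of a line is sent after the $i$-th retransmission. A successful recovery has $d$ retransmissions, which proves (c). ∎

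**Lemma 3.** *Let $A$ be the number of advancing acks in a run and $W'$ its final window. Given the past at the start of the run,*

$$\mathbb P(A\ge n)\le(n+1)q^n. \tag{4}$$

*For fixed $y>1/q$, we have $\mathbb E y^{W'}\le CS^2(qy)^S$ after a TO, and $\mathbb E y^{W'}\le Cy^S$ after an FR.*

*Proof.* The packets in flight when the run starts carry distinct numbers, all undelivered. After a recovery this follows from the proof of Lemma 1. At a TO outside recovery there are none, because nothing has been sent for a time $\rho>1$. Within the run, each number is sent at most once.

Call a resolution *decisive* if the packet has number $una$. The advancing acks are exactly the decisive deliveries. After a decisive drop of a packet sent before the run, no other such packet is decisive. After a decisive drop of a packet sent in the run, no advancing ack occurs in that run. So $A\ge n$ requires $n$ decisive deliveries before a second decisive drop. This has probability at most $q^n(1+np)$.

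After a TO, $W'\ge i+1$ requires $A\ge i$, and $W'\ge S+1+m$ requires $A\ge S+m^2/2$. After an FR, $W'\ge S+1+m$ requires $A\ge m^2/2$. Summing (4) gives the two bounds. ∎

A *reset* is a TO, the first for its packet, at which nothing is in flight, exactly two packets are outstanding, neither has been delivered, and no higher number has been sent. The state after a reset is always the same, up to a shift of the numbers. We start the connection at a reset. Resets then divide it into independent, identically distributed *cycles*. A cycle has $\tau$ loss events, duration $T$, and largest window $M$ outside recovery.

A state is *fresh* if the sender is outside recovery, $una>top+1$, and the packets in flight are exactly the $\theta=W$ outstanding ones, all sent at the present instant. A fresh state lasts one time unit. Let $\Phi(w)$ be the probability that a cycle contains a fresh state with window at least $w$.

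## 4. Tail laws

Throughout, $p$, $\rho$ and $J$ are fixed and $w\to\infty$. The receiver window may be infinite or may vary with $w$.

### 4.1 Gaussian law

**Theorem 1.** *Assume either the standard rule with $K=2$, or the capped rule with any $K$. If $W_R\ge w$, then*

$$\ln\bar P(w)\sim-\ell w^2/2 .$$

### 4.2 Exponential law

For $K\ge3$, let $z_*$ be the unique root greater than $1$ of

$$qH(z)=z \tag{5}$$

(see Lemma 4). Define

$$\lambda_{TO}=\ell+2\ln z_*,\qquad
\lambda_{FR}=\begin{cases}\dfrac{2(K+1)}{K-5}\,\ell,&K\ge6,\\[1ex] \infty,&K\le5,\end{cases}\qquad
\lambda=\min(\lambda_{TO},\lambda_{FR}). \tag{6}$$

**Theorem 2.** *Assume the standard rule and $K\ge3$. If $W_R\ge(2+\delta)w$ for some fixed $\delta>0$, then*

$$\ln\bar P(w)\sim-\lambda w .$$

For an example of the mechanism, take $J=0$, $\rho=10$, a large $W_R$ and a fresh window of 10. Drop the first packet and its retransmission, and nothing else. Each of the next ten round trips carries four new packets. The timer fires with $\theta=50$, so $S=25$. Two losses have opened the way for slow start to reach a window of 26.

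NOTES:

- The implicit function theorem, applied to (5) at $(p,z)=(0,1)$, gives $\lambda_{TO}\sim\frac{K+2}{K-2}\,p$ as $p\to0$. Hence $\lambda=\lambda_{TO}$ for fixed $K$ and small $p$.
- The other case occurs too. For $p=1/2$ and $K=20$ we have $G(2)=21$ and $qH(2)<2$. So $z_*>2$ and $\lambda_{TO}>3\ell>2.8\,\ell=\lambda_{FR}$.

### 4.3 Domains of validity

**Theorem 3.** *Assume the standard rule and $K\ge3$. If $w\le W_R\le2w$, then*

$$\ln\bar P(w)=-\frac{\ell}{2}\Big(w^2-\frac{W_R^2}{4}\Big)+o(w^2).$$

With the timer of [1], where $J=0$, the tail is therefore Gaussian throughout exactly when $RTO\le2\,RTT$. If the first partial ack also restarts the timer, as in [3], then $K\ge3$ for every $\rho>1$.

**Corollary.** *Let $W_R=\infty$, and let $M_t$ be the largest window outside recovery up to time $t$. Almost surely, $M_t\sim\sqrt{2\ln t/\ell}$ in the cases of Theorem 1, and $M_t\sim(\ln t)/\lambda$ in the case of Theorem 2.*

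## 5. Derivation of the laws

Sections 5.1 to 5.3 give the upper bound over all loss patterns, and hold for both rules. Sections 5.4 and 5.5 construct the two patterns that attain it. Sections 5.6 and 5.7 finish the proofs.

### 5.1 Choice of constants

**Lemma 4.** *For $K\ge3$, equation (5) has a unique root $z_*>1$, and $qH(z)<z$ on $[1,z_*)$. Moreover $\nu:=z_*H'(z_*)/H(z_*)>1$.*

*Proof.* For $s\ge0$, the function $u(s)=\ln G(e^s)$ is convex and nonnegative. The function $k(u)=\ln(pe^{-u/2}+qe^{u/2})$ is convex with $k(0)=0$, so $k^+$ is convex and nondecreasing for $u\ge0$. Hence $\phi(s)=\max(\ln H(e^s),0)=k^+(u(s))$ is convex.

Now $\phi(s)-s-\ell$ is negative at $0$, and tends to infinity because $\phi(s)\sim Ks/2$. It therefore has exactly one zero, where its slope is positive. Its zeros correspond exactly to the roots $z=e^s>1$ of (5). ∎

We fix $y$ and $z$ such that

$$1<qy<z^2<y,\qquad zH(z)<y,\qquad q\,(q\sqrt y)^{(K-1)/2}<y . \tag{7}$$

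For any $K$, this is possible with $y$ close to $1/q$ and $z$ close to $1$.

For $K\ge3$, it is possible with *any* $y\in(1/q,e^\lambda)$. Indeed, $z_0=\sqrt{qy}$ lies in $(1,z_*)$, so $z_0H(z_0)<y$, and we take $z$ slightly above $z_0$. The last condition in (7) reads $(K-5)\ln y<2(K+1)\ell$, which holds because $\ln y<\lambda_{FR}$.

### 5.2 From one loss event to the next

At a loss event, $\theta$ denotes the amount outstanding just before it and $S$ the threshold just after it. Let $h$ be the number of distinct packets sent but not yet delivered.

Call a TD *quiet* if $f\le\theta/2+K$, and *active* otherwise. At a TD, let $\pi$ be the conditional probability, given the past, that $d<K$. Define

$$V=\begin{cases}z^{2S}+z^h&\text{at a TO},\\ y^\theta&\text{at an active TD},\\ \theta\,(z^\theta+\pi y^{\theta/2})&\text{at a quiet TD}.\end{cases}$$

Primes refer to the next loss event. We write $W'$ for the final window of the run in between, with $W'=0$ if there is no such run.

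**Lemma 5.** *There is $\gamma<1$ such that, given the past at any loss event,*

$$\mathbb EV'\le\gamma V+C,\qquad \mathbb Ey^{W'}\le CV .$$

*Proof.* The second bound follows from Lemma 3. At a TO we use $qy<z^2$. At a TD we use $\mathbb P(\mathrm{FR})\le\pi$ and $S\le\theta/2$.

For the first bound, note that $V\le Cy^\theta$ at any TD. Also, if the loss event following a TD is a TO, it is the first for its packet and has $h'\le\theta'$, so that $V'\le Cz^{\theta'}$.

*After a TO.* Here $\theta'=W'$. The threshold is unchanged if $A=0$, which has probability at most $p$. If no new number is sent in the run, then $h'\le h-A$. Otherwise $h'\le W'$. Hence

$$\mathbb EV'\le p\,z^{2S}+(p+q/z)\,z^h+CS^2(qy)^S .$$

Since $p+q/z<1$ and $qy<z^2$, this is at most $\gamma V+C$.

*After a quiet TD.* By (2) and Lemma 2, $N\le C$. If the recovery ends in a TO, then $V'\le Cz^\theta$. If it ends in FR, then $\theta'\le\max(W',N)$, so $V'\le Cy^{W'}$. Therefore

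$$\mathbb EV'\le Cz^\theta+C\pi y^{\theta/2}=CV/\theta .$$

*After an active TD.* We show that $\mathbb EV'=o(y^\theta)$ as $\theta\to\infty$, uniformly over states. There are three cases.

(1) The recovery ends in a TO. Then $V'\le Cz^{\theta+N}$. By Lemma 2(b), this case contributes at most $Cz^\theta(1+H(z)^\theta)$, which is $o(y^\theta)$ by (7).

(2) The recovery ends in FR, and $\theta'\le\max(\theta,W')$. An FR allows fewer than $K$ drops among the $f$ packets in flight, so $\mathbb P(\mathrm{FR})\le\theta^Cq^{f}\le\theta^Cq^{\theta/2}$. By Lemma 3, this case contributes at most $\theta^Cq^{\theta/2}y^\theta$.

(3) The recovery ends in FR, and $\theta'>\max(\theta,W')$. Then nothing was sent in the run, since a transmission makes the amount outstanding equal to the window and it never exceeds the window afterwards. So the $\theta'$ outstanding packets are among the $N$ new packets of the recovery.

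At most $b+K-1\le\theta'/2+K$ of them are in flight. The next event is thus a TO or a *quiet* TD. Since $N\le C\theta$,

$$V'\le C\theta\,\big(z^N+\pi'y^{\theta'/2}\big),$$

where $\pi'=0$ for a TO. The first term is handled as in case (1).

In the expectation of the second term we may replace $\pi'$ by the indicator of $d'<K$. On that event, fewer than $2K$ drops occur among the $f$ old packets and the first transmissions of an interval of $n=\theta'$ numbers in $(rec,rec+N]$. By (2) and Lemma 2(c),

$$n\le N\le(K-1)(f-\theta/2)+C .$$

There are at most $\theta^C$ such intervals, and for each the probability is at most $\theta^Cq^{f+n}$. With $\kappa=\max(1,q\sqrt y)$, the contribution is at most

$$\theta^C\,q^f\kappa^{(K-1)(f-\theta/2)}\ \le\ \theta^C\max\Big\{q^{\theta/2},\ \big(q\kappa^{(K-1)/2}\big)^\theta\Big\}.$$

The inequality holds because the logarithm of the left side is affine in $f\in[\theta/2,\theta]$. By (7), the right side is $o(y^\theta)$.

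So at either kind of TD, $\mathbb EV'/V\to0$ as $\theta\to\infty$. The same estimates show that $\mathbb EV'$ is bounded for bounded $\theta$. ∎

### 5.3 From loss events to time averages

**Lemma 6.** *We have $\mathbb P(\tau>n)\le Ce^{-cn}$ and $\mathbb Ey^M\le C$. The limit $\bar P(w)$ exists almost surely, and for each $\eta\in(0,1)$,*

$$c\,\Phi(w)\le\bar P(w)\le C_\eta\,\mathbb P(M\ge w)^{1-\eta}. \tag{8}$$

*Proof.* We first show that for each $\Lambda$ there are $k$ and $\alpha>0$ with the following property. From any loss event with $V\le\Lambda$, one of the next $k$ loss events is a reset with probability at least $\alpha$.

At such an event, $h$ and the number of packets in flight are bounded. Drop everything in flight, so that a TO follows. Then repeatedly deliver the retransmission and drop the two packets it releases. Each repetition ends in a TO and fills one gap at the receiver. After boundedly many repetitions no gap is left, and the TO is a reset. This proves the property.

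Let $V_n$ be the value at the $n$-th loss event, event $0$ being a reset. By Lemma 5, the conditional mean of $V_{n+k}$ at event $n$ is at most $\gamma V_n+C_1$, with $C_1$ independent of $k$. Take $\Lambda=2C_1/(1-\gamma)$, the corresponding $k$ and $\alpha$, and $B=2C_1/\alpha$.

Put $U_n=(V_n+B)\mathbf 1_{\tau>n}$. On $\{\tau>n\}$, the conditional mean of $U_{n+k}$ is at most

$$\gamma V_n+(1-\alpha/2)B\quad\text{if }V_n\le\Lambda,\qquad\quad \tfrac{1+\gamma}{2}V_n+B\quad\text{if }V_n>\Lambda .$$

Both are at most a fixed fraction, less than one, of $V_n+B$. Hence $\mathbb E[V_n;\tau>n]\le Ce^{-cn}$, which gives the bound on $\tau$.

The window does not decrease during a run. The second bound of Lemma 5 therefore gives $\mathbb Ey^M\le C\sum_n\mathbb E[V_n;\tau>n]\le C$.

The time between consecutive loss events is at most $K+64\rho(A+1)$. By (4) and the bound on $\tau$, every moment of $T$ is bounded uniformly in $W_R$. Also $T\ge1$. The renewal-reward theorem gives

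$$\bar P(w)=\frac{\mathbb E[\text{time in a cycle outside recovery with }W\ge w]}{\mathbb ET}.$$

The numerator is at least $\Phi(w)$ and at most $\mathbb E[T;M\ge w]$. Hölder's inequality gives (8). ∎

### 5.4 Growth through a lost retransmission

In sections 5.4 to 5.6 the sender uses the standard rule. Say that a rate $\mu$ is *attainable* if there is $r>1$ such that the following holds for all large $W$.

> From any fresh state with window $W$, and for any $W_R\ge2rW+W^{3/4}$, the sender reaches without a reset a fresh state with window $W^+$, where $|W^+-rW|\le W^{3/4}$, with probability at least $e^{-\mu(r-1)W}$.

**Lemma 7.** *For $K\ge3$, every $\mu>\lambda_{TO}$ is attainable.*

*Proof.* In this proof $z=z_*$, $G=G(z_*)$ and $H=H(z_*)$. Fix a small $\varepsilon>0$ and put $m=\lfloor\varepsilon W\rfloor$. Let the fresh packets be resolved at time $t$, and number them $1-J,\dots,W-J$. In the pattern below, the window and the amount outstanding stay below $2rW+O(W^{2/3})$, so $W_R$ plays no role.

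*Step 1: the recovery.* Drop the packets numbered $0$ or less. For a parameter $a\in[1,m-1]$, to be chosen in step 3:

- drop $1,\dots,a$;
- deliver $a+1,\dots,a+m$;
- drop $a+m+1,\dots,2m$.

This *head* has probability $(pq)^m$, whatever $a$ is. Of the remaining $W_1=W-J-2m$ packets, let $Y$ be delivered.

A TD occurs at time $t$ with $\theta=W$. It is followed at the same instant by the start of

$$b=\lfloor W/2\rfloor+m+Y-W=Y-W_1/2+O(1)$$

lines, provided this number is positive. From then on $W=\theta$ after each event of the recovery, so each ack releases exactly one new packet.

Deliver the first $J$ retransmissions and drop the $J$ new packets released by their partial acks. Drop the next retransmission, which is that of packet 1. The timer fires at $t+J+\rho$, which lies in $(t+K-1,t+K]$.

The $b$ line lengths are thus independent copies of $L$. Let $\Sigma$ be their sum. At the TO,

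$$una=1,\qquad top=W+\Sigma,\qquad S'=\lfloor(W+\Sigma)/2\rfloor .$$

None of this depends on $a$.

*Step 2: change of measure.* Under a new law $\tilde{\mathbb P}$, deliver each of the $W_1$ packets with probability $\tilde q=qG/(p+qG)$. Give each line the length $k$ with probability $z^k\,\mathbb P(L=k)/G$. The $K$-th packet of a line keeps its drop probability $p$.

Differentiating (3) gives $\nu=(\tilde q-\frac12)\,zG'(z)/G$. So $\tilde q>1/2$, and $\Sigma$ has mean $\nu W_1+O(1)$ and variance $O(W)$ under $\tilde{\mathbb P}$.

Let $\mathcal E$ be the event that $b>0$, that $|\Sigma-\nu W_1|\le W^{2/3}$, and that no $\lceil\ln^2W\rceil$ consecutive packets in $(2m,top]$ are all delivered. Under $\tilde{\mathbb P}$, each of these packets has a conditional drop probability bounded away from zero. Hence $\tilde{\mathbb P}(\mathcal E)\to1$.

On $\mathcal E$, the likelihood ratio $d\mathbb P/d\tilde{\mathbb P}$ equals $(p+qG)^{W_1}G^{b-Y}z^{-\Sigma}$, which is at least $cH^{W_1}z^{-\Sigma}$. Thus

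$$\mathbb P(\mathcal E)\ge(Hz^{-\nu})^{W_1}e^{-O(W^{2/3})}. \tag{9}$$

On $\mathcal E$ we also have $S'=rW+O(W^{2/3})$, where $r=\frac12\big(1+(1-2\varepsilon)\nu\big)$. By Lemma 4, $r>1$ for small $\varepsilon$.

*Step 3: slow start.* We choose $a$ so that a round of slow start ends just below $S'$.

Once all packets sent before the TO are resolved, let $x_1<x_2<\cdots$ be the undelivered numbers. They include all numbers above $top$. From now on, deliver every transmission of an $x_i$. The other transmissions are duplicates. Their fate is irrelevant, because their DAs arrive while $una\le top+1$.

Suppose a round starts with window $j$ and $una=x_j$, as the first does with $j=1$. It delivers the undelivered numbers in $[x_j,x_j+j)$, and each adds one to the window. The next round therefore starts with window $F(j)$ and $una=x_{F(j)}$, where

$$F(j)=\min\{i:x_i\ge x_j+j\},$$

as long as $F(j)\le S'$. Note that $j<F(j)\le2j$.

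We have $x_i=i$ for $i\le a$, and $x_{a+1}=a+m+1$. So $F(j)\le a+1$ for $j\le a$, and the orbit of $1$ visits $a+1$.

Put $\bar x_i=i+m$ for $i\le m$ and $\bar x_i=x_i$ for $i>m$, and let $\bar F$ be the corresponding map. It does not depend on $a$, and it agrees with $F$ from $a+1$ on. On $\mathcal E$, the gaps $\bar x_{i+1}-\bar x_i$ are at most $g=\lceil\ln^2W\rceil$. Hence

$$0\le\bar F(j+1)-\bar F(j)\le g+1 .$$

Let $j_0=\lfloor m/2\rfloor$, and let $n$ be the largest integer with $\bar F^n(j_0)\le S'$. Each iteration advances $\bar x_j$ by at least $j_0$, and $\bar x_{S'}\le top+S'$. So $n$ is bounded in terms of $\varepsilon$.

As $j$ goes from $j_0$ to $\bar F(j_0)\le m$, the value $\bar F^n(j)$ goes from at most $S'$ to more than $S'$, in steps of at most $(g+1)^n$. Choose $j$ such that

$$S'-(g+1)^n\le W^+:=\bar F^n(j)\le S',$$

and put $a=j-1$. Then some round starts with window $W^+=rW+O(W^{2/3})$.

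This state is fresh. Each line contains at most one drop, so at most $d+b=\lfloor W/2\rfloor$ of the $x_i$ are at most $top$. Since $W^+>W$, we have $una>top+1$. Also $una$ has passed every packet of the preceding round, so all outstanding packets have just been sent. Reaching this state required $W^+-1\le S'$ deliveries after the TO.

*Step 4: the probability.* We have chosen one head for each outcome in $\mathcal E$. Summing over these outcomes, the probability of the whole pattern is at least $c\,(pq)^m\,\mathbb P(\mathcal E)\,q^{rW+O(W^{2/3})}$. By (9), this is $e^{-(I_\varepsilon+o(1))W}$, where

$$I_\varepsilon=-\varepsilon\ln(pq)+(1-2\varepsilon)(\nu\ln z-\ln H)+r\ell .$$

By (5), $\ln H=\ln z+\ell$. As $\varepsilon\to0$ we have $r\to(1+\nu)/2$, and therefore $I_\varepsilon/(r-1)\to\ell+2\ln z=\lambda_{TO}$. ∎

### 5.5 Growth through two successful recoveries

**Lemma 8.** *For $K\ge6$, every $\mu>\lambda_{FR}$ is attainable.*

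*Proof.* Put $D=K-1\ge5$. In a fresh window resolved at time $t$, drop the first packet and the last $D-1$ packets. Drop also the first new packet of the ensuing recovery. Deliver everything else.

The recovery sends $W/2+O(1)$ new packets at each of the times $t,\dots,t+D-1$, so $N=DW/2+O(1)$. At each of these times the retransmission is sent first. The recovery ends in FR at time $t+D<t+J+\rho$.

At that FR all $N$ new packets are outstanding, because the first was dropped. The window is about $W/2$, so nothing is sent. The last batch then produces a second TD, with $S'=\lfloor N/2\rfloor$.

The DAs of this batch raise the window only to $S'+W/2+O(1)<N$, so no new packet is sent. One RTT later the retransmission acknowledges everything. The sender is then in a fresh state with $W^+=S'+1=rW+O(1)$, where $r=D/4$.

The amount outstanding is at most $3W/2$ before the first partial ack, and at most $N+D=2rW+O(1)$ afterwards. So $W_R$ plays no role. The pattern has probability at least $c\,q^{(1+D/2)W}$, and

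$$\frac{(1+D/2)\,\ell}{D/4-1}=\lambda_{FR}. \qquad ∎$$

### 5.6 Proof of the exponential law

By section 5.1 and Lemma 6, $\mathbb P(M\ge w)\le Cy^{-w}$ for every $y\in(1/q,e^\lambda)$. With (8), this gives $\limsup w^{-1}\ln\bar P(w)\le-\lambda$.

For the lower bound, first let nothing be dropped after a reset. The successive rounds have windows $1,2,3,\dots$, and they are fresh from window $3$ on. So, under either rule,

$$\mathbb P(\text{the cycle has a fresh state with window exactly }W)\ge q^{W(W-1)/2},\qquad 3\le W\le W_R . \tag{10}$$

Take any $\mu>\lambda$. By Lemmas 7 and 8 it is attainable, with some ratio $r$. Fix $\xi>0$ with $2e^{3\xi}<2+\delta$.

Choose $W_*\ge1/\xi$ so large that attainability applies from $W_*$ on, and that every sequence with $W_0\ge W_*$ and $|W_{i+1}-rW_i|\le W_i^{3/4}$ is increasing and satisfies

$$e^{-\xi}\le W_i/(r^iW_0)\le e^{\xi}.$$

This is possible because the relative errors $W_i^{-1/4}$ decrease geometrically.

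For large $w$, choose $n$ and an integer $W_0\in[W_*,rW_*+1]$ with $e^\xi w\le r^nW_0\le e^{2\xi}w$. By (10), a fresh state with window $W_0$ is reached with probability at least $c$. Now apply attainability $n$ times. The receiver window is large enough at every step, $W_n\ge w$, and $\sum_{i<n}(r-1)W_i\le e^{3\xi}w$. Hence

$$\Phi(w)\ge c\exp(-\mu e^{3\xi}w). \tag{11}$$

Letting $\xi\downarrow0$ and $\mu\downarrow\lambda$, and using (8), proves Theorem 2. ∎

### 5.7 Proof of the Gaussian laws

**Lemma 9.** *Let $m_0\le w$. Suppose that, throughout a cycle, $S+1\le R$, where $R$ is the larger of $m_0$ and the largest window held so far outside recovery. Then*

$$\ln\mathbb P(M\ge w)\le-\tfrac\ell2(w^2-m_0^2)+O(w\ln w).$$

*Proof.* Slow start and FR never take the window above $S+1$. So for each $m\in[m_0,w)$, the window first exceeds $m$ by a CA step, which uses $m$ advancing acks at window $m$ within a single run.

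By Lemma 6, $\mathbb P(\tau>w^3)\le Ce^{-cw^3}$, which is negligible. If $\tau\le w^3$, there are at most $w^{3w}$ ways to assign these steps to runs. Fix one, and let $a_i$ be the sum of the levels $m$ assigned to run $i$. That run has at least $a_i$ advancing acks. By (4), the assignment has probability at most

$$\prod_i(a_i+1)q^{a_i}\le w^{2w}q^{m_0+\dots+(w-1)}. \qquad ∎$$

*Proof of Theorem 1.* The lower bound follows from (8) and (10). For the upper bound, by (8), it suffices to check the hypothesis of Lemma 9 with $m_0=3$. Under the capped rule it is immediate, since $\hat W\le R$.

Take the standard rule with $K=2$, so that $J=0$ and $\rho\le2$. We show by induction that $S+1\le R$ always, and that $\theta\le R$ outside recovery. A TD, or a TO outside recovery, preserves $S+1\le R$. It remains to follow a recovery that starts with $\theta\le R$.

If it succeeds, Lemma 2 gives $d=1$ and $N\le b\le S-1$. So at most $S+1\le R$ packets are outstanding after the FR.

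If it fails and $d=1$, there is no partial ack and $N\le2b\le2S-2$. If it fails and $d\ge2$, then $b\le S-2$, and the only possible partial ack starts a line of one packet. So $N\le2S-3$.

In both failing cases, the TO finds at most $\theta+2S-2\le2\theta-2$ packets outstanding. The new threshold satisfies $S'+1\le\theta\le R$. ∎

*Proof of Theorem 3.* Since $\theta\le W_R$ always, Lemma 9 applies with $m_0=\lfloor W_R/2\rfloor+1$. If this exceeds $w$, the upper bound is trivial. Otherwise it follows from Lemma 9 and (8).

For the lower bound, fix $\delta>0$ and put $w_0=\lfloor W_R/(2+\delta)\rfloor$. By (11), a cycle reaches a fresh state with window at least $w_0$ with probability $e^{-O(w)}$. From a fresh window $W<W_R$, delivering all $W$ packets gives a fresh state with a larger window. Hence

$$\Phi(w)\ge e^{-O(w)}q^{w_0+\dots+(w-1)}.$$

Use (8) and let $\delta\downarrow0$. ∎

*Proof of the Corollary.* Since $\Phi(w)\le\mathbb P(M\ge w)$, the proofs above give $\ln\mathbb P(M\ge w)$ the same asymptotics as $\ln\bar P(w)$. The cycle maxima are independent and identically distributed, and the number of cycles up to time $t$ is asymptotic to $t/\mathbb ET$. The Borel–Cantelli lemma gives the result. ∎

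NOTE: Lemma 8 uses no timeout, and in Lemma 7 the cap would be inactive at the TD. For $K\ge6$, applying the cap only at TOs, or only at TDs, therefore still leaves an exponential lower bound on the tail.

## 6. Comparison with the earlier model

In the tail, the recursion of [1, section 5.2] multiplies the probability by essentially $q^{W}$ at each step. This is the Gaussian law, and it does not involve the RTT. The simulations of [1] use a timeout of one second and RTTs from 40 to 200 ms, so that $K$ lies between 5 and 25. All of them fall on the exponential side of our threshold.

Table 1 gives the asymptotic decay factor per packet of window, obtained by solving (5) numerically. In every entry $\lambda=\lambda_{TO}$.

**Table 1. The factor $e^{-\lambda}$ for $RTO=1$ s and $J=0$.**

| RTT (ms) | $K$ | $p=5\%$ | $p=10\%$ |
|---|---|---|---|
| 200 | 5 | 0.86 | 0.69 |
| 100 | 10 | 0.91 | 0.80 |
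| 50 | 20 | 0.93 | 0.84 |

For comparison, the Gaussian factor $q^W$ at $W=20$ is 0.36 for $p=5\%$ and 0.12 for $p=10\%$, and it keeps falling as $W$ grows.

The mechanism fits the pattern reported in [1]. An inflated threshold cannot exceed $W_R/2$. For $W_R=12$ this is 6, within the bulk of the distribution at $p=5\%$, and no discrepancy was seen. For $W_R=24$, 32 and 44 it is 12, 16 and 22, and the discrepancy grew. The report also rules out the use of the congestion window in place of $\theta$ as the cause. That is consistent with our mechanism, since the two are equal while a recovery is releasing new packets.

This agreement is qualitative. Our theorems are asymptotic in $w$ and we have run no simulations, so we do not claim to reproduce the curves of [1].

## 7. Conclusion

We have determined the logarithmic tail of the NewReno window under independent drops, on a path without queuing and with a fixed base timeout. When the threshold is half the amount outstanding, the tail depends on the timer. It is Gaussian if a recovery is limited to two round trips. Otherwise it is exponential below half the receiver window, with the rate (6), and Gaussian decay returns above that level.

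With an unlimited receiver window, the largest window of a long transfer then grows like $\ln t$ instead of $\sqrt{\ln t}$. The capped rule removes the effect at the cost of one stored variable.

We have not treated saturated paths, senders that restart the timer on every partial ack, or the subexponential factors needed for accurate values at small windows.
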